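\documentclass[amsmath,amssymb,10pt,notitlepage]{revtex4-1}
\usepackage{amsthm}
\usepackage{bbm}
\usepackage{braket}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fI}{\mathfrak{I}}
\newcommand{\fJ}{\mathfrak{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Kf}{K_{\rightarrow}}
\newcommand{\Ks}{K_{\rightarrow,SMI}}
\newcommand{\Ko}{K^{(1)}_{\rightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A short proof of the forward secret-key capacity theorems for compound memoryless cqq sources}
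\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study secret-key distillation from finite-dimensional compound classical-quantum-quantum (cqq) sources, with free forward public communication and strong security. Boche and Jan\ss en proved a multi-letter capacity formula for regular sources, and for arbitrary sources when the sender knows her marginal distribution. We give a short proof of both theorems which invokes no coding theorem. The protocol is a random linear hash. Its reliability and its security follow from the same two estimates for the matrix logarithm, applied to the uniform mixture of all tensor powers. A compactness argument deals with the unknown marginal. The proof also determines the capacity of an irregular cqq source without marginal knowledge: it is given by the same formula, evaluated on the closure of the generating set.
\end{abstract}
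\maketitle

\section{Introduction}

Two parties who hold identical random bits unknown to anybody else can communicate in secrecy over a public line. Such a key can be extracted from noisy correlations by public discussion. In practice the statistics of these correlations are not known exactly. A compound memoryless source models this: the users know only a set containing the true state, and one protocol has to work for every member of the set.

Boche and Jan\ss en \cite{BJ} treated compound cqq sources, in which the sender's system is classical while the receiver and the eavesdropper hold quantum systems. Their main result is a formula for the forward secret-key capacity of every \emph{regular} source \cite[Theorem 8]{BJ}. They also showed that the formula holds without regularity if the sender has \emph{sender marginal information} (SMI), that is, knows the distribution of her own letters \cite[Theorem 9]{BJ}. Their proof adapts the coding theorem for compound cq channels to obtain random constant composition codes. It secures these by a matrix Chernoff bound over a net of channels, and then extends the construction through three classes of sources.

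In this paper we prove both theorems in full generality by a much shorter route. The sender hashes her sequence, publishes one part of the hash value and keeps the rest as key. By concavity of the logarithm, the error probability and the security index are each bounded by an expression
\begin{align*}
 \tr \rho^{\otimes n}\bigl[\ln(\alpha+\beta)-\ln\beta\bigr].
\end{align*}
In each case one of $\alpha,\beta$ is a multiple of the uniform mixture of all tensor powers. This makes $\alpha$ and $\beta$ commute, and a single estimate then bounds both expressions, uniformly in $\rho$. For a closed set of states, compactness shows that finitely many such protocols suffice. The sender selects one of them from a short sample.

Regularity enters only at the end, to compare a source with its closure. We therefore also obtain the capacity without SMI of every finite-dimensional compound cqq source, which was left open in \cite{BJ}.

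\subsection*{Related work}

Key distillation from a known source goes back to Maurer \cite{Mau} and Ahlswede and Csisz\'ar \cite{AC}, and in the quantum case to Devetak and Winter \cite{DW}. Classical compound sources were studied in \cite{TBS}. The use of two-universal hashing \cite{CW} for reconciliation and privacy amplification is standard \cite{BBCM,RK,RR}.

Universal decoding by means of commuting operators which dominate all tensor powers is due to Hayashi \cite{Hay09}, as is the use of H\"older's inequality in this context. A related domination bound underlies the postselection technique \cite{CKR}. The measurement we use was introduced by Beigi and Tomamichel \cite{BT}. The work closest to our decoder is that of Matsuura, Yamano, Kuramochi, Sasaki and Koashi \cite[Theorem 1]{MYKSK}, who combine these ideas with hashing to compress an unknown source with quantum side information. They use Schur--Weyl duality, type classes and conditional R\'enyi entropies; see \cite{BL} for an approach by weak Schur sampling. Our security estimate begins as in Hayashi's analysis of privacy amplification \cite{Hay15}, which continues by pinching. Watanabe, Matsuura and Takagi \cite[Theorem 14]{WMT} recently obtained universal key distillation from cqq states with known sender marginal. Their framework combines a Schur--Weyl based test with position-based decoding and convex splitting.

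The bounds of \cite{MYKSK} and \cite{Hay15} offer another way to Proposition \ref{prop:hash} below. We replace these two separate analyses by one, which needs no representation theory, type classes, pinching or conditional R\'enyi entropies. Domination is proved by a volume argument which we take from Blum and Kalai's analysis of universal portfolios \cite{BK}. From \cite{BJ} we keep four ideas: estimation on $\sqrt n$ letters, the grouping of marginals into finitely many classes in the SMI case, the converse, and the invariance of the capacity under closure. All of these steps are proved here.

\subsection*{Outline}

Section \ref{sec:notation} lists the standard facts we use, and Section \ref{sec:defs} contains the definitions and theorems. Achievability without SMI is shown in Section \ref{sec:without}. Section \ref{sec:with} treats SMI and the converse. In Section \ref{sec:regularity} we turn to irregular sources.

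\section{Notation and standard facts}\label{sec:notation}

Alphabets are finite, Hilbert spaces are finite-dimensional, and sets of states are nonempty. We write $\log$ and $\ln$ for the binary and natural logarithms, and $W>0$ if $W$ is positive definite. Subscripts denote partial traces. An operator on a subsystem is identified with its extension by the identity. The von Neumann entropy is $S$, and
\begin{align*}
 S(Q|C,\rho):=S(\rho_{QC})-S(\rho_C),\qquad I(U;Q|C,\rho):=S(U|C,\rho)-S(U|QC,\rho).
\end{align*}
We omit the state when it is clear, and write $H$ for $S$ on classical systems. If $K$ is classical with $M$ values, then $0\le S(K|C)\le\log M$.

We use the data processing inequality, Fano's inequality and the following facts.
\begin{enumerate}
\item[(F1)] For $V,W\ge0$ and $0<t<1$, H\"older's inequality gives $\tr VW^t\le(\tr V^{1/(1-t)})^{1-t}(\tr W)^t$. If $0<V\le W$, then $W^{-t}\le V^{-t}$ by the L\"owner--Heinz theorem \cite{Bha}.
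\item[(F2)] By Hoeffding's inequality \cite{Hoe}, the empirical distribution $\hat p$ of $\nu$ independent samples from a distribution $p$ on $\cX$ satisfies $\Pr(\|\hat p-p\|_1\ge r)\le 2|\cX|\,e^{-2\nu r^2/|\cX|^2}$.
\item[(F3)] If $\|\rho-\sigma\|_1\le\epsilon\le1$, then \cite{AF,Win}
\begin{align*}
 |S(Q|C,\rho)-S(Q|C,\sigma)|\le 2\epsilon\log\dim\cH_Q+(1+\epsilon)\,h\!\left(\tfrac{\epsilon}{1+\epsilon}\right),
\end{align*}
where $h$ is the binary entropy. The bound does not depend on the dimension of $C$.
\end{enumerate}

\section{Definitions and main results}\label{sec:defs}

The model is that of \cite{BJ}.

\subsection{Source model}

A \emph{cqq state} on $\cH_{ABE}$ has the form
\begin{align*}
 \rho=\sum_{x\in\cX}p_\rho(x)\ket{x}\bra{x}\otimes\rho_{BE,x}.
\end{align*}
The sender holds $A$, the receiver $B$ and the eavesdropper $E$. A set $\fI$ of cqq states generates the compound source whose possible states at blocklength $n$ form the set $\fI^{\otimes n}:=\{\rho^{\otimes n}:\rho\in\fI\}$. We put
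\begin{align*}
 \cP_\fI:=\{p_\rho:\rho\in\fI\},\qquad \fI_p:=\{\rho\in\fI:p_\rho=p\},
\end{align*}
and write $\fI_p^{AB}$, $\fI_p^{AE}$ for the corresponding sets of marginals of $\fI_p$. The closure of $\fI$ is $\overline\fI$.

\begin{definition}
The set $\fI$ is \emph{regular} if for each $\epsilon>0$ there is a $\delta>0$ such that all $p,q\in\cP_\fI$ with $\|p-q\|_1<\delta$ satisfy
\begin{align*}
 d_H(\fI_p^{AB},\fI_q^{AB})+d_H(\fI_p^{AE},\fI_q^{AE})<\epsilon .
\end{align*}
Here $d_H$ is the Hausdorff distance for the trace norm.
\end{definition}

\subsection{Protocols, capacities and results}

\begin{definition}
An \emph{$(n,M,L)$ protocol} consists of a stochastic map and a family of measurements. The map turns the sender's word $x^n$ into a public message $\Lambda$ with $L$ possible values and a key $K$ with $M$ possible values. For each value of $\Lambda$ there is a POVM on $\cH_B^{\otimes n}$, whose outcome is the receiver's key $K'$. In a protocol \emph{with SMI} the stochastic map, but not the POVMs, may depend on $p_\rho$. We speak of an \emph{$(n,M,L,\epsilon)$ protocol for $\fI$} if
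\begin{align}
 \Pr(K\ne K')\le\epsilon\qquad\text{and}\qquad\log M-S(K|\Lambda E^n)\le\epsilon \label{eq:criteria}
\end{align}
hold on $\rho^{\otimes n}$ for every $\rho\in\fI$.
\end{definition}

The second quantity in (\ref{eq:criteria}) equals the \emph{security index} $\log M-H(K)+I(K;\Lambda E^n)$. It always lies between $0$ and $\log M$.

\begin{definition}
A rate $R\ge0$ is \emph{achievable} for $\fI$ if for all $\epsilon,\delta>0$ there is an $R_c<\infty$ such that, for all large $n$, there is an $(n,M,L,\epsilon)$ protocol for $\fI$ with $M\ge2^{n(R-\delta)}$ and $L\le2^{nR_c}$. The supremum of the achievable rates is $\Kf(\fI)$. If protocols with SMI are admitted, it is $\Ks(\fI)$.
\end{definition}

A \emph{preprocessing} is a pair $\Gamma=(P_{U|X},P_{T|U})$ of stochastic matrices with arbitrary finite output alphabets $\cU$ and $\cT$. It turns $\rho$ into
\begin{align*}
 \rho_\Gamma:=\sum_{x,u,t}p_\rho(x)P_{U|X}(u|x)P_{T|U}(t|u)\,\ket{u}\bra{u}\otimes\ket{t}\bra{t}\otimes\rho_{BE,x}.
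\end{align*}
For sets $\fA,\fI$ of cqq states, let
\begin{align*}
 G(\fA):=\sup_\Gamma\Bigl(\inf_{\rho\in\fA}I(U;B|T,\rho_\Gamma)-\sup_{\rho\in\fA}I(U;E|T,\rho_\Gamma)\Bigr),
 \qquad \Ko(\fI):=\inf_{p\in\cP_\fI}G(\fI_p).
\end{align*}
Note that $0\le G\le\log\dim\cH_B$. The next two statements are Theorems 8 and 9 of \cite{BJ}.

\begin{theorem}\label{thm:regular}
For every regular set $\fI$ of cqq states,
\begin{align}
 \Kf(\fI)=\lim_{k\to\infty}\frac1k\Ko(\fI^{\otimes k}). \label{eq:main}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:smi}
For every set $\fI$ of cqq states,
\begin{align*}
 \Ks(\fI)=\lim_{k\to\infty}\frac1k\Ko(\fI^{\otimes k}).
\end{align*}
\end{theorem}

Our argument gives the following in addition.

\begin{theorem}\label{thm:general}
For every set $\fI$ of cqq states,
\begin{align*}
 \Kf(\fI)=\Ks(\overline\fI)=\lim_{k\to\infty}\frac1k\Ko\bigl(\overline\fI^{\,\otimes k}\bigr).
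\end{align*}
\end{theorem}

Existence of the limits is part of the assertions. We record two consequences of the definitions. First, $\Kf\le\Ks$. Second, grouping the letters into blocks of length $k$ and discarding the remainder shows that
\begin{align}
 \Kf(\fI)\ge\frac1k\Kf(\fI^{\otimes k}),\qquad\Ks(\fI)\ge\frac1k\Ks(\fI^{\otimes k}). \label{eq:blocks}
\end{align}
Since $p$ and $p^k$ determine each other, the states of $\fI^{\otimes k}$ with sender marginal $p^k$ form the set $(\fI_p)^{\otimes k}$.

\section{Distillation without knowledge of the marginal}\label{sec:without}

We begin with sets of states for which one preprocessing and one pair of entropy bounds suffice.

\begin{proposition}\label{prop:hash}
Let $\fA$ be a set of cqq states, $\Gamma$ a preprocessing, and $a,b,R$ numbers with $0<R<a-b$. Suppose that
\begin{align*}
 S(U|BT,\rho_\Gamma)\le b\quad\text{and}\quad S(U|ET,\rho_\Gamma)\ge a\qquad(\rho\in\fA).
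\end{align*}
Then there are $(n,2^{\lfloor nR\rfloor},2^{O(n)},\epsilon_n)$ protocols for $\fA$ with $\epsilon_n\to0$ exponentially fast.
\end{proposition}

Three lemmas prepare the proof. The first is the well-known fact that the matrix logarithm lies below its tangents. For $W>0$ put
\begin{align*}
 \Delta_W(V):=\int_0^\infty(W+t)^{-1}V(W+t)^{-1}\,dt .
\end{align*}
The map $\Delta_W$ is linear and positive, and $\Delta_W(W)=\one$.

\begin{lemma}\label{lem:tangent}
For $V,W>0$,
\begin{align}
 \one-\Delta_W(V)\le\ln W-\ln V. \label{eq:tangent}
\end{align}
If $V>0$ is random with finitely many values and $W$ is fixed, then
\begin{align}
 \E V\le W\quad\Longrightarrow\quad\E\ln V\le\ln W. \label{eq:jensen}
\end{align}
\end{lemma}

\begin{proof}
Write $V_t=V+t$ and $W_t=W+t$. Expanding $(V_t^{-1}-W_t^{-1})V_t(V_t^{-1}-W_t^{-1})\ge0$ gives
\begin{align*}
 W_t^{-1}(W-V)W_t^{-1}\le V_t^{-1}-W_t^{-1}.
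\end{align*}
Integration over $t\ge0$ yields (\ref{eq:tangent}). If $\E V\le W$, the left side of (\ref{eq:tangent}) has nonnegative expectation, which proves (\ref{eq:jensen}).
\end{proof}

The second lemma supplies the operator that makes the protocol universal. Let $\cS$ be the set of states on $\cH_U\otimes\cH_Q$ which are classical on $U$. It is compact and convex; let $d$ be its dimension.

\begin{lemma}\label{lem:mixture}
For $n\ge2$, let
\begin{align*}
 \Omega:=4n^d\int_\cS\tau^{\otimes n}\,d\tau ,
\end{align*}
where $d\tau$ is normalized Lebesgue measure on $\cS$. Then $\Omega$ is classical on $U^n$, has trace $4n^d$, and
\begin{enumerate}
\item[(i)] $\Omega\ge\rho^{\otimes n}$ for all $\rho\in\cS$, so that in particular $\Omega>0$;
\item[(ii)] $\Omega$ commutes with $\sigma^{\otimes n}$ for every state $\sigma$ on $\cH_Q$, and with its own marginal $\Omega_Q$ on $Q^n$.
\end{enumerate}
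\end{lemma}

\begin{proof}
Only (i) and (ii) need an argument. The subset $(1-\frac1n)\rho+\frac1n\cS$ of $\cS$ has measure $n^{-d}$. Each of its members satisfies $\tau^{\otimes n}\ge(1-\frac1n)^n\rho^{\otimes n}\ge\frac14\rho^{\otimes n}$. This proves (i).

Let $\sigma>0$ and $t\in\mathbb R$. Conjugation by the unitary $\sigma^{it}$ on $\cH_Q$ maps $\cS$ isometrically onto itself, and so preserves $d\tau$. Hence $\Omega$ commutes with $(\sigma^{\otimes n})^{it}$. Differentiating at $t=0$ shows that it commutes with $\ln\sigma^{\otimes n}$, and thus with $\sigma^{\otimes n}$. By continuity this holds for all states $\sigma$. Finally, $\Omega_Q$ is a multiple of an average of such tensor powers.
\end{proof}

The third lemma will bound both the error probability and the security index.

\begin{lemma}\label{lem:moment}
Fix $\cH_{UQ}$ and $\delta>0$. For every sufficiently small $s>0$, the following holds for all $n$ and all states $\rho>0$ on $\cH_{UQ}$. Let $Y,Z\in\{Q,UQ\}$. If $\alpha\ge0$ acts on $Y^n$, $\beta\ge\rho_Z^{\otimes n}$ acts on $Z^n$, and $\alpha$ commutes with $\beta$, then
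\begin{align*}
 \tr\rho^{\otimes n}\bigl[\ln(\alpha+\beta)-\ln\beta\bigr]\le\frac1s\Bigl(2^{n(S(\rho_Z)-S(\rho_Y)+\delta)}\,\tr\alpha\Bigr)^s ,
\end{align*}
where $\tr\alpha$ is taken on $Y^n$.
\end{lemma}

\begin{proof}
Let $s<\frac12$. For $x\ge0$ we have $s\ln(1+x)\le\ln(1+x^s)\le x^s$. Since $\alpha$ and $\beta$ commute, this and the Cauchy--Schwarz inequality bound the left side by
\begin{align*}
 \frac1s\tr\rho^{\otimes n}\alpha^s\beta^{-s}\le\frac1s\bigl(\tr\rho_Y^{\otimes n}\alpha^{2s}\bigr)^{1/2}\bigl(\tr\rho_Z^{\otimes n}\beta^{-2s}\bigr)^{1/2}.
\end{align*}
With $S_t(\sigma):=\frac1{1-t}\log\tr\sigma^t$, the two parts of (F1) give
\begin{align*}
 \tr\rho_Y^{\otimes n}\alpha^{2s}\le(\tr\alpha)^{2s}\,2^{-2snS_{1/(1-2s)}(\rho_Y)},\qquad
 \tr\rho_Z^{\otimes n}\beta^{-2s}\le2^{2snS_{1-2s}(\rho_Z)}.
\end{align*}
It remains to see that $S_t(\sigma)\to S(\sigma)$ as $t\to1$, uniformly in $\sigma$. The function $t\mapsto\log\tr\sigma^t$ vanishes at $t=1$. Its derivative $\tr(\sigma^t\log\sigma)/\tr\sigma^t$ equals $-S(\sigma)$ there, and is continuous on the compact set of pairs $(t,\sigma)$ with $\frac12\le t\le2$. The mean value theorem now gives the claim.
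\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hash}]
The sender applies $\Gamma$ to each letter, keeps the word $u\in\cU^n$ and publishes the word in $\cT^n$. The receiver and the eavesdropper then each hold a copy of $T^n$. Renaming $BT$ as $B$ and $ET$ as $E$, we are left with cqq states on $UBE$ satisfying $S(U|B)\le b$ and $S(U|E)\ge a$. Note that $b\ge0$. For $n\ge2$ put
\begin{align*}
 \delta:=\tfrac14(a-b-R),\qquad\ell:=\lceil n(b+2\delta)\rceil,\qquad\kappa:=\lfloor nR\rfloor,\qquad N:=2^{\ell+\kappa}\le2\cdot2^{n(a-2\delta)}.
\end{align*}
Let $\Omega$ and $\Omega'$ be the operators of Lemma \ref{lem:mixture} for $Q=B$ and $Q=E$, respectively. The larger of their traces, $c_n$, grows polynomially in $n$. Fix an $s$ for which Lemma \ref{lem:moment} holds in both cases. We write $\Omega=\sum_u\ket{u}\bra{u}\otimes\Omega(u)$, and denote the blocks of $\Omega'$, $\rho_{UB}^{\otimes n}$ and $\rho_{UE}^{\otimes n}$ likewise by $\Omega'(u)$, $\rho_B(u)$ and $\rho_E(u)$.

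\emph{The protocol.} Let $w:=\ell+\kappa+\lceil n\log|\cU|\rceil$. Regard $\cU^n$ as a subset of the field with $2^w$ elements, and identify this field linearly with $\mathbb F_2^w$. The sender draws a uniform field element $\Theta$. Let $f_\Theta(u)$ be the first $\ell$ bits of the product $\Theta u$, and $g_\Theta(u)$ its first $\ell+\kappa$ bits. For $u\ne v$ the element $\Theta(u-v)$ is uniform, so
\begin{align}
 \Pr\bigl(f_\Theta(u)=f_\Theta(v)\bigr)=2^{-\ell},\qquad\Pr\bigl(g_\Theta(u)=g_\Theta(v)\bigr)=N^{-1}. \label{eq:collision}
\end{align}
The sender writes $g_\Theta(u)=(F,K)$ with $F=f_\Theta(u)$. She publishes $(\Theta,F)$ and keeps the $\kappa$ bits $K$ as her key. In total there are $|\cT|^n2^{w+\ell}=2^{O(n)}$ public messages.

The receiver forms $W:=\sum_{v:f_\Theta(v)=F}\Omega(v)$. The operators $\Delta_W(\Omega(v))$ with $f_\Theta(v)=F$ are positive and sum to $\one$. He performs this measurement and, on outcome $v$, takes the last $\kappa$ bits of $g_\Theta(v)$ as $K'$. For messages that cannot occur he uses any POVM.

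We analyze this protocol on an arbitrary cqq state $\rho>0$ on $UBE$. Expectations are over $\Theta$.

\emph{Reliability.} Let $W_u$ be the receiver's operator $W$ when the sender's word is $u$. By (\ref{eq:collision}), $\E W_u\le\Omega(u)+2^{-\ell}\Omega_B$. Using (\ref{eq:tangent}) and then (\ref{eq:jensen}), we obtain
\begin{align}
 \Pr(K\ne K')&\le\E\sum_u\tr\rho_B(u)\bigl[\one-\Delta_{W_u}(\Omega(u))\bigr]\nonumber\\
 &\le\E\sum_u\tr\rho_B(u)\bigl[\ln W_u-\ln\Omega(u)\bigr]\nonumber\\
 &\le\tr\rho_{UB}^{\otimes n}\bigl[\ln(2^{-\ell}\Omega_B+\Omega)-\ln\Omega\bigr]\nonumber\\
 &\le\frac1s\Bigl(c_n\,2^{-\ell}\,2^{n(S(U|B,\rho)+\delta)}\Bigr)^s. \label{eq:error}
\end{align}
The last step is Lemma \ref{lem:moment} with $Y=B$, $Z=UB$, $\alpha=2^{-\ell}\Omega_B$ and $\beta=\Omega$. Its hypotheses hold by Lemma \ref{lem:mixture}.

\emph{Security.} Let $V_u:=\sum_{v:g_\Theta(v)=g_\Theta(u)}\rho_E(v)$. By (\ref{eq:collision}) and Lemma \ref{lem:mixture}(i),
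\begin{align*}
 \E\,NV_u\le N\rho_E(u)+\rho_E^{\otimes n}\le N\Omega'(u)+\rho_E^{\otimes n}.
\end{align*}
For fixed $\Theta$, the entropy of $FKE^n$ is $-\sum_u\tr\rho_E(u)\log V_u$, and that of $E^n$ is $-\sum_u\tr\rho_E(u)\log\rho_E^{\otimes n}$. Since $F$ has $\ell$ bits, the chain rule and (\ref{eq:jensen}) give
\begin{align}
 \kappa-S(K|F\Theta E^n)&\le\log N-S(FK|\Theta E^n)\nonumber\\
 &=\E\sum_u\tr\rho_E(u)\bigl[\log(NV_u)-\log\rho_E^{\otimes n}\bigr]\nonumber\\
 &\le\tr\rho_{UE}^{\otimes n}\bigl[\log(N\Omega'+\rho_E^{\otimes n})-\log\rho_E^{\otimes n}\bigr]\nonumber\\
 &\le\frac1{s\ln2}\Bigl(c_n\,N\,2^{n(\delta-S(U|E,\rho))}\Bigr)^s. \label{eq:security}
\end{align}
The last step is Lemma \ref{lem:moment} with $Y=UE$, $Z=E$, $\alpha=N\Omega'$ and $\beta=\rho_E^{\otimes n}$. These operators commute by Lemma \ref{lem:mixture}(ii).

Neither the protocol nor $s$ depends on $\rho$, and the outer members of (\ref{eq:error}) and (\ref{eq:security}) are continuous in $\rho$. Both bounds therefore hold for all cqq states. If $S(U|B,\rho)\le b$ and $S(U|E,\rho)\ge a$, each is at most $\epsilon_n:=(2c_n2^{-n\delta})^s/(s\ln2)$.
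\end{proof}

Next we let the preprocessing and the entropy bounds vary with the sender's marginal.

\begin{proposition}\label{prop:closed}
Let $\fJ$ be a closed set of cqq states and $0<R<\Ko(\fJ)$. Put $n':=n-\lceil\sqrt n\,\rceil$. There are $(n,2^{\lfloor n'R\rfloor},2^{O(n)},\epsilon_n)$ protocols for $\fJ$ with $\epsilon_n\to0$. In particular, $\Kf(\fJ)\ge\Ko(\fJ)$.
\end{proposition}

\begin{proof}
Let $p\in\cP_\fJ$. For $Q=B,E$ we have $I(U;Q|T)=H(U|T)-S(U|QT)$, and for fixed $\Gamma$ the term $H(U|T)$ is constant on $\fJ_p$. Since $G(\fJ_p)>R$, there are a preprocessing $\Gamma_p$ and numbers $a_p,b_p$ with $a_p-b_p>R$ such that
\begin{align}
 S(U|BT,\rho_{\Gamma_p})<b_p\quad\text{and}\quad S(U|ET,\rho_{\Gamma_p})>a_p \label{eq:local}
\end{align}
for all $\rho\in\fJ_p$. The states of $\fJ$ which violate (\ref{eq:local}) form a compact, possibly empty, set. Their sender marginals form a compact set not containing $p$. Hence there is an $r_p>0$ such that (\ref{eq:local}) holds on
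\begin{align*}
 \fA(p):=\{\rho\in\fJ:\|p_\rho-p\|_1<3r_p\}.
\end{align*}
The compact set $\cP_\fJ$ is covered by finitely many open balls with centres $p_j\in\cP_\fJ$ and radii $r_j:=r_{p_j}$. Let $r:=\min_jr_j$. Proposition \ref{prop:hash} gives an $(n',2^{\lfloor n'R\rfloor},2^{O(n)},\epsilon'_n)$ protocol for each $\fA(p_j)$, with a common $\epsilon'_n\to0$.

The sender computes the empirical distribution $\hat p$ of her first $\lceil\sqrt n\,\rceil$ letters. She announces the first $j$ with $\|\hat p-p_j\|_1<2r_j$, or $j=1$ if there is none. The parties run the $j$th protocol on the remaining $n'$ letters.

Let $\rho\in\fJ$. If $\|\hat p-p_\rho\|_1<r$, the triangle inequality shows that an index with $\|\hat p-p_j\|_1<2r_j$ exists, and that $\rho\in\fA(p_j)$ for every such index. By (F2), the announced index therefore satisfies $\rho\in\fA(p_j)$ except with probability at most
\begin{align*}
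 \eta_n:=2|\cX|\,e^{-2\sqrt n\,r^2/|\cX|^2}.
\end{align*}
Given $j$, the last $n'$ copies are in the state $\rho^{\otimes n'}$ and are independent of the eavesdropper's other systems. Since $j$ is public, the error probability and the security index are the averages over $j$ of those of the $j$th protocol on $\rho^{\otimes n'}$. Both are thus at most $\epsilon_n:=\epsilon'_n+\eta_n(1+nR)$, which tends to zero.
\end{proof}

To pass from closed sets to regular ones, we need a continuity property of $G$. Let $\gamma(\epsilon)$ be four times the right side of (F3) with $Q=BE$, so that $\gamma(\epsilon)\to0$ as $\epsilon\to0$.

\begin{lemma}\label{lem:stable}
Let $\fA,\fB$ be sets of cqq states and $0<\epsilon\le1$. Suppose that for each $\rho\in\fA$ and each $Q\in\{B,E\}$ there is a $\sigma\in\fB$ with $\|\rho_{AQ}-\sigma_{AQ}\|_1\le\epsilon$. Then $G(\fA)\ge G(\fB)-\gamma(\epsilon)$.
\end{lemma}

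\begin{proof}
Preprocessing does not increase the trace distance, and $I(U;Q|T)=S(Q|T)-S(Q|UT)$. By (F3), the values of $I(U;Q|T)$ on $\rho_\Gamma$ and $\sigma_\Gamma$ differ by at most $\gamma(\epsilon)/2$, whatever $\Gamma$ is. Apply this with $Q=B$ to the infimum over $\fA$ in the definition of $G$, and with $Q=E$ to the supremum over $\fA$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
For any $\fI$, the closure of $\fI^{\otimes k}$ is $\overline\fI^{\,\otimes k}$. A protocol for a set also serves its subsets, so (\ref{eq:blocks}) and Proposition \ref{prop:closed} give
\begin{align}
 \Kf(\fI)\ge\frac1k\Ko\bigl(\overline\fI^{\,\otimes k}\bigr)\qquad(k\in\mathbb N). \label{eq:achievable}
\end{align}

Now let $\fI$ be regular. We claim that $\Ko(\overline\fI)\ge\Ko(\fI)$. Fix $0<\epsilon\le\frac12$ and a corresponding $\delta$ from the definition of regularity. Given $p\in\cP_{\overline\fI}$, choose $q\in\cP_\fI$ with $\|p-q\|_1<\delta$. Each $\rho\in(\overline\fI)_p$ is a limit of states in $\fI$. It is therefore within $\epsilon$ of some $\rho'\in\fI$ which still satisfies $\|p_{\rho'}-q\|_1<\delta$. By regularity, $\rho'_{AQ}$ is within $\epsilon$ of a member of $\fI_q^{AQ}$ for $Q=B,E$. Lemma \ref{lem:stable} gives
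\begin{align*}
 G\bigl((\overline\fI)_p\bigr)\ge G(\fI_q)-\gamma(2\epsilon)\ge\Ko(\fI)-\gamma(2\epsilon),
\end{align*}
and the claim follows as $\epsilon\to0$.

The set $\fI^{\otimes k}$ is also regular, because $\|p-q\|_1\le\|p^k-q^k\|_1$ and $\|\rho^{\otimes k}-\sigma^{\otimes k}\|_1\le k\|\rho-\sigma\|_1$ for all states $\rho,\sigma$. Applying the claim to $\fI^{\otimes k}$ and using (\ref{eq:achievable}), we get
\begin{align*}
 \sup_k\frac1k\Ko(\fI^{\otimes k})\le\Kf(\fI)\le\Ks(\fI)\le\liminf_{k\to\infty}\frac1k\Ko(\fI^{\otimes k}).
\end{align*}
The last inequality is the converse (\ref{eq:converse}), proved in the next section. Hence the limit exists and equals $\Kf(\fI)$.
\end{proof}

\section{Distillation with sender marginal information}\label{sec:with}

A sender who knows her marginal can announce which of finitely many closed sets contains the state. This reduces achievability to Proposition \ref{prop:closed}.

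\begin{proof}[Proof of Theorem \ref{thm:smi}]
\emph{Achievability.} Let $0<R<\Ko(\fI)$, and choose $0<\epsilon\le\frac12$ with $\gamma(2\epsilon)<\Ko(\fI)-R$. Partition the set of all cqq states into finitely many cells of diameter at most $\epsilon$. Call $p,q\in\cP_\fI$ equivalent if $\fI_p$ and $\fI_q$ meet the same cells. There are finitely many equivalence classes.

For a class $C$, let $\fJ(C)$ be the closure of $\bigcup_{p\in C}\fI_p$, and pick $q\in C$. Every state of $\fJ(C)$ is within $2\epsilon$ of a state of $\fI_q$. Applying Lemma \ref{lem:stable} to each of the sets $\fJ(C)_p$ gives
\begin{align*}
 \Ko(\fJ(C))\ge G(\fI_q)-\gamma(2\epsilon)>R .
\end{align*}
Proposition \ref{prop:closed} provides protocols for the sets $\fJ(C)$, all with the same key size. The sender announces the class of her marginal, and the parties run the corresponding protocol. For each state the announcement is a constant, so it affects neither quantity in (\ref{eq:criteria}). Thus $\Ks(\fI)\ge\Ko(\fI)$ for every set $\fI$. By (\ref{eq:blocks}),
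\begin{align*}
 \Ks(\fI)\ge\sup_k\frac1k\Ko(\fI^{\otimes k}).
\end{align*}

\emph{Converse.} Take an $(n,M,L,\epsilon)$ protocol with SMI for $\fI$, where $\epsilon<1$, and fix $p\in\cP_\fI$. The sender's map for $p$ defines a preprocessing of $\cX^n$ with $U=(K,\Lambda)$ and $T=\Lambda$. For every $\rho\in\fI_p$,
\begin{align*}
 I(U;B^n|T)&=H(K|\Lambda)-S(K|\Lambda B^n)\ge H(K|\Lambda)-1-\epsilon\log M,\\
 I(U;E^n|T)&=H(K|\Lambda)-S(K|\Lambda E^n)\le H(K|\Lambda)-\log M+\epsilon .
\end{align*}
The first line uses $S(K|\Lambda B^n)\le H(K|K')$ and Fano's inequality, and the second uses (\ref{eq:criteria}). Since $H(K|\Lambda)$ is constant on $\fI_p$, we get $G((\fI_p)^{\otimes n})\ge(1-\epsilon)\log M-2$. Taking the infimum over $p$ gives
\begin{align*}
 (1-\epsilon)\log M\le\Ko(\fI^{\otimes n})+2 .
\end{align*}
An achievable rate requires such protocols for every $\epsilon$ and all large $n$. Therefore
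\begin{align}
 \Ks(\fI)\le\liminf_{n\to\infty}\frac1n\Ko(\fI^{\otimes n}). \label{eq:converse}
\end{align}
Together with the lower bound, this shows that the limit exists and equals $\Ks(\fI)$.
\end{proof}

\section{Discussion of the regularity condition}\label{sec:regularity}

The bound (\ref{eq:achievable}) was obtained without regularity, and it is tight for every source in the limit $k\to\infty$.

\begin{proof}[Proof of Theorem \ref{thm:general}]
For a fixed protocol without SMI, both quantities in (\ref{eq:criteria}) are continuous in $\rho$. Every $(n,M,L,\epsilon)$ protocol for $\fI$ is therefore one for $\overline\fI$. By Theorem \ref{thm:smi} and (\ref{eq:achievable}),
\begin{equation*}
 \Kf(\fI)=\Kf(\overline\fI)\le\Ks(\overline\fI)=\lim_{k\to\infty}\frac1k\Ko\bigl(\overline\fI^{\,\otimes k}\bigr)\le\Kf(\fI).\qedhere
\end{equation*}
\end{proof}

In particular, SMI does not increase the capacity of a closed set, regular or not. A gap between the two capacities can only come from limit points missing from $\fI$. The following variant of the example in \cite[Section VI A]{BJ} illustrates this.

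\begin{example}
The sender observes independent bits $x,y,z$. The first two are uniform, and $\Pr(z=1)=t$ with $t\in[0,1]\setminus\{\frac12\}$. For $t<\frac12$ the receiver holds $x$ and the eavesdropper $y$. For $t>\frac12$ the receiver holds $y$ and the eavesdropper $x$.

Choosing $U$ to be the receiver's bits shows that $\Ko(\fI^{\otimes k})=k$, so $\Ks(\fI)=1$. The closure contains two states with $t=\frac12$. They have the same sender marginal $p$ and differ by exchanging $B$ and $E$. Hence $G\bigl(((\overline\fI)_p)^{\otimes k}\bigr)=0$ for all $k$, and $\Kf(\fI)=0$ by Theorem \ref{thm:general}.
\end{example}

Here $p\mapsto\fI_p$ is single-valued and continuous on $\cP_\fI$, although not uniformly so. The example thus shows that regularity in Theorem \ref{thm:regular} cannot be replaced by lower hemi-continuity alone, contrary to the extension stated in \cite[Section VI B]{BJ}. The two main theorems of that paper are not affected.

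\section{Conclusion}

We have derived the forward secret-key capacity of finite-dimensional compound cqq sources from one hashing protocol and a compactness argument. The formula (\ref{eq:main}) holds for regular sets and for closed sets, and with SMI its right side is the capacity of every set. Without SMI, the capacity of any set is that of its closure.

We made no attempt to economize on public communication, which the model leaves free: the seed of the hash function alone costs a positive rate. The capacity under a constraint on that rate is not addressed here. Neither are sources with a quantum sender, since both the hashing and the estimation step use that her system is classical.

\begin{thebibliography}{99}

\bibitem{BJ} H. Boche and G. Jan\ss en, \emph{Distillation of secret-key from a class of compound memoryless quantum sources}, arXiv:1604.05530 (2016). Statements and numbering refer to the arXiv version.

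\bibitem{Mau} U. Maurer, \emph{Secret key agreement by public discussion from common information}, IEEE Trans. Inf. Theory \textbf{39}, 733 (1993).

\bibitem{AC} R. Ahlswede and I. Csisz\'ar, \emph{Common randomness in information theory and cryptography. Part I: Secret sharing}, IEEE Trans. Inf. Theory \textbf{39}, 1121 (1993).

\bibitem{DW} I. Devetak and A. Winter, \emph{Distillation of secret key and entanglement from quantum states}, Proc. R. Soc. A \textbf{461}, 207 (2005).

\bibitem{TBS} N. Tavangaran, H. Boche and R. F. Schaefer, \emph{Secret-key generation using compound sources and one-way public communication}, arXiv:1601.07513 (2016).

\bibitem{CW} J. L. Carter and M. N. Wegman, \emph{Universal classes of hash functions}, J. Comput. Syst. Sci. \textbf{18}, 143 (1979).

\bibitem{BBCM} C. H. Bennett, G. Brassard, C. Cr\'epeau and U. Maurer, \emph{Generalized privacy amplification}, IEEE Trans. Inf. Theory \textbf{41}, 1915 (1995).

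\bibitem{RK} R. Renner and R. K\"onig, \emph{Universally composable privacy amplification against quantum adversaries}, arXiv:quant-ph/0403133 (2004).

\bibitem{RR} J. M. Renes and R. Renner, \emph{One-shot classical data compression with quantum side information and the distillation of common randomness or secret keys}, arXiv:1008.0452 (2010).

\bibitem{Hay09} M. Hayashi, \emph{Universal coding for classical-quantum channel}, Commun. Math. Phys. \textbf{289}, 1087 (2009).

\bibitem{CKR} M. Christandl, R. K\"onig and R. Renner, \emph{Postselection technique for quantum channels with applications to quantum cryptography}, Phys. Rev. Lett. \textbf{102}, 020504 (2009).

\bibitem{BT} S. Beigi and M. Tomamichel, \emph{Lower bounds on error exponents via a new quantum decoder}, arXiv:2310.09014 (2023).

\bibitem{MYKSK} T. Matsuura, S. Yamano, Y. Kuramochi, T. Sasaki and M. Koashi, \emph{Asymptotically tight security analysis of quantum key distribution based on universal source compression}, arXiv:2504.07356 (2025).

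\bibitem{BL} B. Bergh and N. LaRacuente, \emph{Maximally universal quantum protocols}, arXiv:2612.39635 (2026).

\bibitem{Hay15} M. Hayashi, \emph{Precise evaluation of leaked information with universal$_2$ privacy amplification in the presence of quantum attacker}, arXiv:1202.0601; Commun. Math. Phys. \textbf{333}, 335 (2015).

\bibitem{WMT} K. Watanabe, T. Matsuura and R. Takagi, \emph{All you need is the universal correlation detector: A unified approach to universalize communication protocols over quantum channels}, arXiv:2609.29954 (2026).

\bibitem{BK} A. Blum and A. Kalai, \emph{Universal portfolios with and without transaction costs}, Machine Learning \textbf{35}, 193 (1999).

\bibitem{Bha} R. Bhatia, \emph{Matrix Analysis} (Springer, New York, 1997).

\bibitem{Hoe} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).

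\bibitem{AF} R. Alicki and M. Fannes, \emph{Continuity of quantum conditional information}, J. Phys. A \textbf{37}, L55 (2004).

\bibitem{Win} A. Winter, \emph{Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints}, Commun. Math. Phys. \textbf{347}, 291 (2016), Lemma 2.

\end{thebibliography}

\end{document}
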